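# How many groups must be fitted? The resolution limit of grouped panel estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouped M-estimators of panel models tolerate an overspecified number of groups when every true group holds a fixed share of the sample. We remove that restriction and determine how many groups must be fitted to keep the true groups apart. With $p$ slopes and true group sizes $N_g$, the answer is $\sum_g\lceil (N_g/w)^{p/(p+2)}\rceil$, where $w$ is, up to a constant, the smallest size-weighted contrast between two groups. The result covers linear and nonlinear models, singleton groups and a growing number of true groups. The matching lower bound requires only that the estimation noise not be too discrete. Overspecification is therefore often necessary, and no fixed amount of it is safe. For Gaussian linear panels we obtain exact constants and a phase diagram under weak separation. One of the constants rests on a result of separate interest: in fixed dimension, the optimal k-means cost is almost convex in the number of centers. It follows that Zador's quantization formula can be differentiated over any diverging window.

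**Keywords:** Group structure, Small groups, Overspecification, M-estimation, K-means, Quantization

**JEL classification:** C13, C23, C33, C38

## 1. Introduction

Latent group models let regression coefficients differ across individuals while pooling the individuals who are alike; see Lin and Ng (2012), Bonhomme and Manresa (2015) and Su et al. (2016). The user must choose a number of groups $G$. Most of the theory treats the true number $G^0$ as the ideal choice. Liu et al. (2018) showed that any fixed $G\ge G^0$ will do. The M-estimator may split true groups, but it does not mix them, and its slopes are uniformly consistent. They accordingly recommend a moderately large $G$.

That conclusion assumes that every true group is proportional to the sample size, whereas estimated groups are often very unequal. Nishi (2025) documents this and studies small groups at $G=G^0$. Cytrynbaum (2020) sharpens the rates of Liu et al. in linear models, and Zhang and Amini (2021) give sufficient conditions for overfitted k-means to refine a true partition. The tendency of k-means to absorb small clusters is also well known empirically (Xiong et al., 2009). To our knowledge, the number of groups needed to prevent it has not been determined.

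This paper determines that number. A center can be spent either on a small true group or on the estimation noise of a large one, and the estimator takes the larger gain. It finds the small group only after the noise has been fitted finely enough. Borrowing a term from Fortunato and Barthélemy (2007), we call this a resolution limit.

First, Theorem 1 gives matching upper and lower bounds on the required $G$, for arbitrary group sizes. If one group of size $n$ lies at a fixed distance from a few large groups and $nT\le N$, the required number is of order
$$(N/(nT))^{p/(p+2)}.$$

Second, we find exact constants in the Gaussian linear model. Correct specification works when the smallest contrast exceeds $2/\pi$ times the largest group size. Below that level, no value of $G$ returns the true partition (Theorem 2). Theorem 3 gives the constant when many extra groups are needed. For $p=1$ it is a threshold at every $G$. For $p\ge2$ it holds up to bounded shifts in $G$, and it holds exactly for the penalized estimator.

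Third, Theorem 4 shows that the k-means cost is almost convex in the number of centers. Graf et al. (2012) obtained the order of the increments of the optimal quantization error. We obtain the exact constant, in every dimension, over any diverging number of consecutive increments. The proof adapts the separator method from the analysis of local search (Bhattiprolu and Har-Peled, 2016; Cohen-Addad et al., 2019; Friggstad et al., 2019).

Finally, Theorem 5 shows that extra groups also lower the separation that the estimator requires. At $G=N^{p/(p+2)}$ it reaches the boundary below which exact classification is impossible even with known slopes.

Section 2 describes the model, Section 3 states the results, Section 4 works through an example, and Section 5 concludes. Proofs are in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$, $L=\log N$ and $q=p/(p+2)$, so that $1/q=1+2/p$. The Euclidean distance from $x$ to a set $A$ is $d(x,A)$, and $\mathbb B(x,r)$ is a closed ball. Limits are taken as $(N,T)\to\infty$ with $p$ fixed, and "w.p.a.1" means with probability approaching one. The positive constants $c,C$ may change from line to line.

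## 2. Panel Data Model with Groups of Arbitrary Size

We observe $(X_{it},Y_{it})$ for $i\in[N]$ and $t\in[T]$. Unit $i$ has a fixed effect $\alpha_i^0\in\mathbb A\subset\mathbb R$ and belongs to a group $g_i^0\in[G^0]$, where $G^0\ge2$. Group $g$ has $N_g\ge1$ members and slope $\beta_g^0\in\mathbb K\subset\mathbb R^p$. All of these may depend on $(N,T)$.

For a log pseudo-likelihood $\psi$, let
$$\widehat H_i(\beta,\alpha)=\frac1T\sum_{t=1}^T\psi(X_{it},Y_{it},\beta,\alpha),\qquad H_i=E\widehat H_i .$$
A **$G$-fit** is any global maximizer of
$$\widehat\Psi_N=\frac1N\sum_{i=1}^N\widehat H_i(\beta_{g_i},\alpha_i)$$
over $\beta_1,\dots,\beta_G\in\mathbb K$, $\alpha_i\in\mathbb A$ and $g_i\in[G]$. This is the estimator of Liu et al. (2018), which covers linear, binary choice and Poisson panels. A fit is **pure** if $\widehat g_i=\widehat g_j$ implies $g_i^0=g_j^0$.

Define
$$\Delta=\min_{g\ne h}\|\beta_g^0-\beta_h^0\|,\qquad w_{gh}=\frac{N_gN_h}{N_g+N_h}\,T\|\beta_g^0-\beta_h^0\|^2,\qquad w=\min_{g\ne h}w_{gh}.$$
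The contrast $w_{gh}$ is Ward's (1963) cost of merging two groups. Finally, put
$$G^*(x)=\sum_{g=1}^{G^0}\big\lceil (N_g/x)^q\big\rceil .$$
Note that $G^*(x)=G^0$ exactly when $x\ge N_{\max}:=\max_gN_g$.

## 3. Asymptotic Theory

### 3.1. The Critical Number of Groups

Write $\vartheta=(\beta,\alpha)$ and $\vartheta_i^0=(\beta^0_{g_i^0},\alpha_i^0)$. Let $\check\vartheta_i=(\check\beta_i,\check\alpha_i)$ maximize $\widehat H_i$, and let $z_i=\sqrt T(\check\beta_i-\beta^0_{g_i^0})$. The constants below do not depend on $i$, $N$ or $T$.

**Assumption A1.**

(a) The series $\{X_{it},Y_{it}\}_t$ are independent across $i$, stationary, and strongly mixing with coefficients at lag $j$ at most $\exp(-C_0j^{b_0})$.

(b) $\mathbb K\times\mathbb A$ is a fixed compact convex set containing every $\mathbb B(\vartheta_i^0,a_0)$, where $a_0>0$. For each $a>0$ there is $\chi(a)>0$ such that $H_i(\vartheta_i^0)-H_i(\vartheta)\ge\chi(a)$ whenever $\|\vartheta-\vartheta_i^0\|\ge a$. Also $\nabla^2H_i(\vartheta_i^0)\preceq-cI$.

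(c) $\psi$ is three times continuously differentiable in $\vartheta$. It and these derivatives are bounded in absolute value by a function $Q(x,y)$ with $P(Q(X_{i1},Y_{i1})>v)\le\exp(1-(v/B_1)^{b_1})$.

(d) $\log N=o(T^{\gamma/(2-\gamma)})$, where $1/\gamma=1/b_0+1/b_1$. We decrease $b_0$ if necessary so that $\gamma<1$.

For exact constants we use the following alternative.

**Assumption A1′.** $Y_{it}=X_{it}'\beta^0_{g_i^0}+\alpha_i^0+\epsilon_{it}$, with nonrandom regressors and i.i.d. $N(0,1)$ errors. Moreover $\psi=-(y-\beta'x-\alpha)^2$, $\mathbb K=\mathbb R^p$ and $\mathbb A=\mathbb R$. The matrices $M_i=T^{-1}\sum_t(X_{it}-\bar X_i)(X_{it}-\bar X_i)'$ converge to $I$ uniformly in $i$.

**Assumption A2.** $T\Delta^2/\log N\to\infty$.

**Assumption A3.** For some $\bar k=\bar k_{NT}\le\infty$, we have $E\min\{d(z_i,A)^2,1\}\ge c|A|^{-2/p}$ for all $i$ and all finite $A\subset\mathbb R^p$ with $1\le|A|\le\bar k$.

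**Remark 1.** Assumption A1 follows Liu et al. (2018), with a stronger envelope for the derivatives and a convex parameter space. Their conditions on group proportions and fixed separation are dropped, and $G^0$ may grow. In A1′, any common error variance and any common positive definite limit of the $M_i$ reduce to the stated case by rescaling.

**Remark 2.** Assumption A3 is used only for necessity. It holds with $\bar k=\infty$ if the $z_i$ have uniformly bounded densities, as under A1′, because $k$ balls of radius $ck^{-1/p}$ then carry probability at most $1/2$. Suppose instead that each $z_i$ is within bounded-Lipschitz distance $\delta_T$ of such a law. Testing against $\min\{d(\cdot,A),1\}$ gives A3 with $\bar k=c\delta_T^{-p}$. A uniform nondegenerate central limit theorem therefore gives $\bar k\to\infty$, even with discrete outcomes.

**Theorem 1.** *Suppose that A1 or A1′ holds, together with A2. There are constants $c_1,C_1,C_2>0$ such that the following hold w.p.a.1.*

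*(i) For every $G\ge G^*(c_1w)$, every $G$-fit is pure and satisfies*
$$\max_i\|\widehat\beta_{\widehat g_i}-\beta^0_{g_i^0}\|\le C_2\sqrt{\log N/T}.$$

*(ii) If A3 also holds, then for every $G<\min\{G^*(C_1w),\,G^0+\bar k\}$, no $G$-fit is pure, and every $G$-fit satisfies*
$$\max_i\|\widehat\beta_{\widehat g_i}-\beta^0_{g_i^0}\|\ge\Delta/2 .$$

With proportional groups and fixed slopes, $w\asymp NT$ and $G^*(c_1w)=G^0$. This recovers the conclusion of Liu et al. If instead $N_{\max}/w\to\infty$ and $\bar k\to\infty$, then $G^0+j$ groups fail for every fixed $j$.

**Corollary 1.** *Suppose that A1 or A1′ holds, together with A2, and let $G\ge G^*(c_1w)$. Merge nonempty fitted groups whose slopes are within $\tau$ of each other, where $\sqrt{\log N/T}\ll\tau\le\Delta/2$. W.p.a.1 the result is the true partition, so re-estimation gives the known-group estimator for every group. If $G^0$ is bounded, $G=\lceil N^q\rceil$ is sufficient whatever the group sizes.*

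The exponent $q$ cannot be lowered. Under A1′, a singleton group with $T\Delta^2=L^2$ requires $G$ of order $(N/L^2)^q$.

**Remark 3.** The resolution limit belongs to the pooled criterion. Methods that threshold pairwise distances between units, such as those of Vogt and Linton (2017) and Mugnier (2022), do not trade small groups against noise in this way.

### 3.2. Failure of Correct Specification

**Theorem 2.** *Suppose that A1′ and A2 hold and that $G^0$ is fixed. Let $\epsilon>0$.*

*(i) If $w\ge(2/\pi+\epsilon)N_{\max}$, then w.p.a.1 every $G$-fit with $G\ge G^0$ is pure.*

*(ii) If $w\le(2/\pi-\epsilon)N_{\max}$, then w.p.a.1 no $G$-fit, for any $G$, induces the true partition.*

In case (ii), no rule for selecting $G$ can return the true groups without a further merging step. A rule that estimates $G^0$ consistently returns a fit that mixes them.

### 3.3. The Exact Constant

For $Z\sim N(0,I_p)$, let $V(k)=\min_{|A|\le k}E\,d(Z,A)^2$. By Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2), $k^{2/p}V(k)$ converges to a limit $J_p\in(0,\infty)$. Define
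$$\zeta_p=\frac{2J_p}{p},\qquad K=\sum_{g=1}^{G^0}\Big(\frac{\zeta_pN_g}{w}\Big)^q .$$
The known values of $J_1$ and $J_2$ give $\zeta_1=\sqrt3\,\pi$ and $\zeta_2=20\pi/(9\sqrt3)$.

**Theorem 3.** *Suppose that A1′ and A2 hold and that $K/G^0\to\infty$. For each $\epsilon\in(0,1)$ there is an integer $r=r(p,\epsilon)$ such that the following hold w.p.a.1.*

*(i) For every $G\ge(1+\epsilon)K$, there is $G'\in[G,G+r]$ for which every $G'$-fit is pure. Every $G$-fit itself is pure once the units of at most $r$ true groups are disregarded.*

*(ii) For every $G\le(1-\epsilon)K$, there is $G'\in[G,G+r]$ for which no $G'$-fit is pure. If $r$ disjoint pairs of true groups have $w_{gh}\le(1+\epsilon)w$, one can take $G'=G$.*

*(iii) If $p=1$, one can always take $G'=G$ in (i) and (ii).*

The proof needs the value of a bounded number of additional centers. Zador's theorem does not supply it, since that value is smaller than the theorem's remainder. The next result closes the gap.

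Let $\Pi$ be a finite measure on pairs $(\xi,M)$, where $\xi\in\mathbb R^p$, $\int\|\xi\|^2d\Pi<\infty$, and $M$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$. Put
$$F(k)=\inf_{|B|\le k}\int\min_{b\in B}\,(b-\xi)'M(b-\xi)\,d\Pi .$$

**Theorem 4.** *(i) For each $\epsilon>0$ there is $r=r(p,\kappa,\epsilon)$, not depending on $\Pi$, such that*
$$F(n)\le F(k)+\theta\big\{F(k')-F(k)+\epsilon\,(F(k)+F(k'))\big\}$$
*for all $\theta\in[0,1]$ and all positive integers $k,k',n$ with*
$$n\ge k+\theta\{k'-k+\epsilon(k+k')\}+r .$$

*(ii) If $p=1$, then $F$ is convex.*

*(iii) If $k^{2/p}F(k)\to J\in(0,\infty)$, then*
$$F(k)-F(k+m)\sim\frac{2J}{p}\,m\,k^{-1-2/p}\qquad\text{whenever } m\to\infty\text{ and } m/k\to0 .$$

**Remark 4.** Part (ii) is known; see Aggarwal et al. (1994) for the underlying Monge property. With $M=I$, part (iii) applies to every distribution that has a moment of order greater than two and a nonzero absolutely continuous part. The window $m$ may diverge arbitrarily slowly. We do not know whether $m=1$ is possible for the Gaussian law when $p\ge2$, or whether the shift in Theorem 3 can then be removed.

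### 3.4. Determination of Number of Groups

Liu et al. select $G$ by maximizing $PC(G)=\max\widehat\Psi_N-\eta_{NT}G$, where $\eta_{NT}>0$. Let $\widehat G$ maximize this criterion over all $G\ge1$. Here the threshold is exact in every dimension.

**Corollary 2.** *Suppose that A1′ and A2 hold, and let $\epsilon>0$. W.p.a.1, every $\widehat G$-fit is pure if $NT\eta_{NT}\le(1-\epsilon)w$, and none is pure if $NT\eta_{NT}\ge(1+\epsilon)w$. If $K/G^0\to\infty$ and $NT\eta_{NT}/w\to x\in(0,\infty)$, then $\widehat G/K\to x^{-q}$ in probability.*

Thus, when $K/G^0\to\infty$, a penalty can keep the true groups apart only by overestimating their number by an unbounded factor.

### 3.5. Weakly Separated Groups

We now drop A2 and let $T\Delta^2$ be of order $\log N$.

**Assumption A4.** $G^0$ is fixed, $N_g=N^{\nu_g+o(1)}$, and the vectors $\sqrt{T/(2L)}\,(\beta_g^0-\beta_1^0)$ converge to distinct points $u_g\in\mathbb R^p$.

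Put $D_{gh}=\|u_g-u_h\|$ and $\nu_{\min}=\min_g\nu_g$. For $g\ne h$ with $\nu_g\le\nu_h$, and for $0\le s\le\nu_{\min}$, define
$$D^*_{gh}(s)=2\sqrt{\nu_g}-\sqrt{\nu_g-s}+\sqrt{\nu_h-s}.$$

**Theorem 5.** *Under A1′ and A4, each of the following holds w.p.a.1.*

*(i) If $G=N^{q(1-s)+o(1)}$ with $\nu_{\min}<s\le1$, no $G$-fit is pure.*

*(ii) Let $G=N^{q(1-s)+o(1)}$ with $0<s<\nu_{\min}$. Every $G$-fit is pure if $D_{gh}>D_{gh}^*(s)$ for all pairs. None is pure if $D_{gh}<D^*_{gh}(s)$ for some pair.*

*(iii) Let $G\ge N^q$, and let $D_{gh}>D^*_{gh}(0)=\sqrt{\nu_g}+\sqrt{\nu_h}$ for all pairs. Then every $G$-fit is pure. Link nonempty fitted groups whose slopes are within $\delta\sqrt{2L/T}$, for a sufficiently small fixed $\delta>0$. The connected components are the true groups.*

**Remark 5.** The boundary $D^*_{gh}(0)$ is the familiar limit for exact classification; compare Butucea et al. (2018). Below it, w.p.a.1 the likelihood of the $\check\beta_i$ increases when the most extreme members of two groups exchange labels. Maximum likelihood with known slopes is the Bayes rule under a uniform prior on assignments with the given sizes, so no classifier based on the $\check\beta_i$ succeeds uniformly.

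What is new is how the M-estimator reaches this boundary. When $\nu_g<\nu_h$, the function $D^*_{gh}$ is strictly increasing. The required separation therefore falls as the exponent of $G$ rises to $q$.

## 4. An Example

Take A1′ with $p=1$, $X_{it}=(-1)^t$ and $T$ even. Let there be two groups, with
$$\beta_1^0=0,\qquad\beta_2^0=1,\qquad N_2\sim N^{1/2},\qquad T\sim N^{1/4}.$$
Every unit can be classified from its own time series, w.p.a.1. Yet $w\sim N^{3/4}=o(N)$, so the two-group estimator mixes the groups. By Theorem 3, purity and uniform consistency begin at
$$G\sim(\sqrt3\,\pi)^{1/3}N^{1/12}.$$
By Corollary 2, a penalty of order $T^{-1/4}$, which is valid for proportional groups, selects an impure fit.

The regressor is orthogonal to the constant, so omitting the fixed effects leaves the fitted partition unchanged. Theorem 1 in the August 2025 version of Nishi (2025) asserts exact recovery at $G=G^0$ when the smallest group has order at least $N^{1/2}$ and $N$ is polynomial in $T$. The example shows that this rate condition must be strengthened. With fixed slopes, a group of size $N^a$ needs $T$ of order at least $N^{1-a}$.

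## 5. Conclusion

The number of groups that the M-estimator needs depends on the sizes and contrasts of the true groups, and it can exceed their number by a power of $N$. Fitting enough groups and then merging recovers the true partition, even when no choice of $G$ does so directly.

Our results concern global maximizers with a fixed number of slopes. Exact constants for nonlinear models remain open, as does the single-step question in Remark 4.

# APPENDIX

We prove the theorems first and the supporting lemmas afterwards. The only lemma that uses a theorem is Lemma A.6, which uses Theorem 4(i) and (ii).

## A.1. Proofs of main theorems

Put $\mu_g=\sqrt T\beta_g^0$ and $\xi_i=\sqrt T\check\beta_i=\mu_{g_i^0}+z_i$. The loss of unit $i$ at a center $b\in\sqrt T\,\mathbb K$ is
$$\ell_i(b)=T\Big[\widehat H_i(\check\vartheta_i)-\max_\alpha\widehat H_i(b/\sqrt T,\alpha)\Big].$$
A $G$-fit minimizes the total loss, whose minimum is
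$$W(G)=\min_{|B|\le G}\sum_i\min_{b\in B}\ell_i(b).$$
Define $W_g(k)$ in the same way from the units of group $g$ alone. For $G\ge G^0$, the smallest loss of a pure assignment is
$$\overline W(G)=\min\Big\{\sum_gW_g(k_g):\ k_g\ge1,\ \sum_gk_g=G\Big\}\ \ge\ W(G).$$
All these functions are nonincreasing.

We work on the events of Lemmas A.1 and A.2, which hold w.p.a.1. The quantities $\kappa$ and $\rho$ are those of Lemma A.1. Under A2, $L=o(w)$ because $w\ge T\Delta^2/2$.

For points $x_1,\dots,x_t$ with positive weights $n_j$, where $t\ge2$, and for any $b$,
$$\sum_jn_j\|x_j-b\|^2\ge\frac{\sum_{j<l}n_jn_l\|x_j-x_l\|^2}{\sum_jn_j}\ge(t-1)\min_{j<l}\frac{n_jn_l}{n_j+n_l}\|x_j-x_l\|^2.\tag{A.1}$$
The last step uses $\sum_{j<l}(n_j+n_l)=(t-1)\sum_jn_j$.

**Proof of Theorem 1.** (i) Let $x=c_1w$ and $j\ge G^*(x)$. An optimal allocation for $\overline W(j+1)$ has $k_g-1\ge\lceil(N_g/x)^q\rceil$ for some $g$. Remove one center from that group. By (A.6),
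$$\overline W(j)-\overline W(j+1)\le C(x+L).$$
If a $G$-fit with $G\ge G^*(x)$ were impure, Lemma A.4(c) would give $m\ge1$ with
$$(\kappa^{-1}-o(1))\,mw\le\overline W(G)-\overline W(G+m)\le Cm(c_1w+L).$$
This is impossible when $c_1$ is small. The error bound follows from Lemma A.4(a).

(ii) Let $x=C_1w$ with $C_1\ge1$. Suppose that a $G$-fit is pure and gives $k_g$ labels to group $g$. By optimality, its loss is $\sum_gW_g(k_g)$.

Since $G<G^*(x)$, some group $h$ has $k_h<(N_h/x)^q$. In particular $N_h>x$. Also $k_h\le G-G^0+1\le\bar k$, where we take $\bar k$ to be an integer or infinite. By (A.7), one more center for $h$ lowers the loss by at least $cx-CL$.

Let the pair $(g,g')$ attain $w$, with $N_g\le N_{g'}$. Then $N_g\le2w/(T\Delta^2)<x$, so $g\ne h$. Give $h$ the additional center and absorb $g$ into $g'$, as in Lemma A.4(b). This uses at most $G$ labels and changes the loss by at most $3\kappa w-cC_1w+CL$. The change is negative for large $C_1$, a contradiction.

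Finally, two units from different true groups that share a fitted slope cannot both have error below $\Delta/2$. ∎

**Proof of Corollary 1.** Fitted slopes within one true group differ by $O(\sqrt{L/T})=o(\tau)$. Those in different true groups differ by at least $(1-o(1))\Delta>\tau$. For bounded $G^0$, we have $G^*(c_1w)=o(N^q)$ because $w\to\infty$. ∎

**Proof of Theorem 2.** An optimal two-point quantizer of $Z$ divides the space by a hyperplane. The classical univariate value (Hartigan, 1978) therefore gives $V(1)-V(2)=2/\pi$.

We claim that no later increment of $V$ is larger. Let an optimal $(k+1)$-point quantizer have cell probabilities $P_j$ and cell means $a_j$. Then
$$S_k:=V(1)-V(k+1)=\sum_jP_j\|a_j\|^2 .$$
By (A.1), two of its cells can be merged at a cost of at most $S_k/k$. Thus $S_k-S_{k-1}\le S_k/k$. It follows that $S_k/k$ is nonincreasing, and hence $V(k)-V(k+1)\le S_1=2/\pi$.

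The vectors $M_i^{1/2}z_i$ are i.i.d. standard normal, so their empirical laws converge in quadratic Wasserstein distance as the sample grows. The square root of the quantization error is 1-Lipschitz in that distance. Since $M_i\to I$, we get $W_g(k)=N_gV(k)+o_P(N)$ for each fixed $k$. Using (A.6) for large $k$, we conclude that w.p.a.1
$$W_g(k)-W_g(k+1)\le(2/\pi+\epsilon/2)N_{\max}\quad\text{for all }g,k.$$
The increments of $\overline W$ obey the same bound. Part (i) now follows from Lemma A.4(c), with $\kappa\to1$.

For (ii), start from the true partition. Let $(g,g')$ attain $w$, with $N_g\le N_{g'}$. Then $N_g\le 2w/(T\Delta^2)=o(N_{\max})$, so $g$ is not a largest group. Split a largest group in two, and absorb $g$ into $g'$. The number of labels does not increase. By Lemma A.4(b), the loss changes by at most $(1+o(1))w-(2/\pi+o_P(1))N_{\max}$, which is negative w.p.a.1. ∎

**Proof of Theorem 3.** Under A1′, the constants in Theorem 1 depend only on $p$. That theorem settles all $G$ outside an interval $[t_0K,t_1K]$, where $0<t_0<1<t_1$ depend only on $p$.

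By Lemmas A.6 and A.7, there are $\delta>0$ and $r$, depending only on $p$ and $\epsilon$, such that w.p.a.1
$$W(G)-W(G+m)\le(1-\delta)mw\qquad\text{if }G\ge(1+\epsilon)K,\tag{A.2}$$
$$W(G)-W(G+m)\ge(1+\epsilon+\delta)mw\qquad\text{if }G\le(1-\epsilon)K.\tag{A.3}$$
These bounds hold for all $G/K\in[t_0/2,2t_1]$ and $r\le m\le K/r$. When $p=1$, they also hold for $1\le m<r$.

(i) Consider an impure $G$-fit, with the notation of Lemma A.4(c). There is $m\le G^0=o(K)$ such that
$$W(G)-W(G+m)\ge(1-o(1))\Gamma\ge(1-o(1))mw.\tag{A.4}$$
By (A.2), $m<r$. When $p=1$, (A.2) and (A.4) already contradict each other.

Suppose that each of $G,\dots,G+r$ has an impure fit. Apply (A.4) repeatedly, each time from the value just reached, until the total step is at least $r$. The total is less than $2r$, and summing the inequalities contradicts (A.2). This proves the first assertion.

For the second, (A.4), $m<r$ and (A.2) give $\Gamma\le rw$. Hence at most $3r$ groups $g\in U$ have $N_gd_g^2\ge w/3$. Call these groups exceptional.

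Let distinct true groups $g$ and $h$ share a center $b$. By (A.8), $\|b-\mu_g\|\le(1+o(1))d_g$ if $g\in U$, and $\|b-\mu_g\|=o(\sqrt T\Delta)$ otherwise. So at least one of the two groups is in $U$.

- If only $g$ is in $U$, then $N_gd_g^2\ge(1-o(1))w$.
- If both are in $U$, then (A.1) gives $N_gd_g^2+N_hd_h^2\ge(1-o(1))w$.

In either case one of the two is exceptional. The fit is therefore pure on the remaining groups.

(ii) Suppose that a $G$-fit is pure. Applying Lemma A.4(b) to $j$ disjoint pairs gives
$$W(G-j)-W(G)\le(1+o(1))\sum_{\text{pairs}}w_{gh}.$$
If each of $G+1,\dots,G+r$ had a pure fit, we could take $j=1$ at each value and sum, contradicting (A.3). If there are $r$ pairs as in the statement, take $j=r$. If $p=1$, take $j=1$. Both cases contradict (A.3).

Replacing $r$ by $3r$ completes the proof of all three parts. ∎

**Proof of Theorem 4.** (i) We may assume $\Pi\ne0$ and $\epsilon<1$. Write $\operatorname{cost}(B)$ for the integral defining $F$. Take disjoint sets $A$ and $B$ with $k$ and $k'$ points, whose costs are arbitrarily close to $F(k)$ and $F(k')$. Put $\delta=\epsilon/(18\kappa)$. Apply Lemma A.5 to $A\cup B$ with $\eta=\epsilon(1+2/\delta^2)^{-p}$. This gives a set $E$ and a partition into blocks of at most $r$ points.

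*Step 1: a subset of $A$ that is always kept.* For $e\in E$, let $h_e=d(e,A)$. Let $S_e$ be a maximal $\delta h_e$-separated subset of $A\cap\mathbb B(e,h_e/\delta)$ that contains a point of $A$ nearest to $e$. If $h_e=0$, take $S_e=\{e\}$. Comparing volumes gives $|S_e|\le(1+2/\delta^2)^p$. Hence $S=\bigcup_eS_e$ has at most $\epsilon(k+k')$ points.

We claim that if $a\in A$ and $b\in B$ lie in different blocks, and $D=\|a-b\|$, then
$$\min\{d(a,S),d(b,S)\}\le3\delta D.$$
Some $e\in E$ is within $\delta D$ of $a$ or of $b$. There are three cases.

- If $\|a-e\|\le\delta D$, then $h_e\le\delta D$, so $d(a,S)\le2\delta D$.
- If $\|b-e\|\le\delta D$ and $h_e\le2\delta D$, then $d(b,S)\le3\delta D$.
- If $\|b-e\|\le\delta D$ and $h_e>2\delta D$, then $h_e\le\|a-e\|\le2D<h_e/\delta$. So $d(a,S)\le\delta h_e\le2\delta D$.

*Step 2: exchanging blocks.* Let $A_j$ and $B_j$ be the parts of $A$ and $B$ in block $j$. For a binary vector $x$, set
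$$A(x)=S\cup\bigcup_{x_j=0}A_j\cup\bigcup_{x_j=1}B_j .$$
Then $|A(x)|=k+\sum_jx_jn_j$, where $n_j=|B_j|-|A_j\setminus S|$. We have $|n_j|\le r$ and $\sum_jn_j\le k'-k+\epsilon(k+k')$.

Fix $(\xi,M)$ and write $\ell$ for its loss. Let $a\in A_j$ and $b\in B_{j'}$ be its best centers in $A$ and $B$, and put $u=\epsilon(\ell(a)+\ell(b))$. Suppose that $f$ is within $3\delta\|a-b\|$ of $y\in\{a,b\}$. The triangle inequality gives
$$\sqrt{\ell(f)}\le\sqrt{\ell(y)}+3\delta\kappa\big(\sqrt{\ell(a)}+\sqrt{\ell(b)}\big),$$
and hence $\ell(f)\le\ell(y)+u$. By Step 1, one of the following bounds therefore holds for all $x$:
$$\min_{A(x)}\ell\le
\begin{cases}
\ell(a)+x_j(\ell(b)-\ell(a))+x_ju,&\text{if } j=j'\text{ or } b\text{ is near }S,\\
\ell(a)+x_{j'}(\ell(b)-\ell(a))+x_ju,&\text{if } a\text{ is near }S .
\end{cases}$$
Integrating yields numbers $c_j$, not depending on $x$, with
$$\operatorname{cost}(A(x))\le\operatorname{cost}(A)+\sum_jx_jc_j,$$
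$$\sum_jc_j=\operatorname{cost}(B)-\operatorname{cost}(A)+\epsilon\big(\operatorname{cost}(A)+\operatorname{cost}(B)\big).$$

*Step 3: rounding.* Minimize $\sum_jx_jc_j$ over $0\le x_j\le1$, subject to $\sum_jx_jn_j=\theta\sum_jn_j$. The constant vector $\theta$ is feasible, so the minimum is at most $\theta\sum_jc_j$. An optimal vertex has at most one fractional coordinate. Round that coordinate in the direction that does not increase the objective. This changes $\sum_jx_jn_j$ by at most $r$, so the resulting set has at most $n$ points. Letting the costs of $A$ and $B$ tend to their infima proves (i).

(ii) Take sets $A$ and $B$ with $k-1$ and $k+1$ points, and sort their union with multiplicity. Let $A'$ and $B'$ consist of the points in odd and even positions. The two points nearest to any $\xi$ can be chosen adjacent, so one lies in $A'$ and the other in $B'$. Thus
$$d(\xi,A')^2+d(\xi,B')^2\le d(\xi,A)^2+d(\xi,B)^2 .$$
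Multiplying by $M$ and integrating gives $2F(k)\le F(k-1)+F(k+1)$.

(iii) Apply Lemma A.6 with $K=k$ and $w=(2J/p)k^{-1-2/p}$. ∎

**Proof of Corollary 2.** With $\lambda=NT\eta_{NT}$, the number $\widehat G$ minimizes $W(G)+\lambda G$. If $\lambda\le(1-\epsilon)w$, Lemma A.4(c) improves on any impure fit. If $\lambda\ge(1+\epsilon)w$, Lemma A.4(b) improves on any pure fit.

By Lemma A.7, the criterion at $G=\lfloor tK\rfloor$, divided by $Kw$, converges to $(p/2)t^{-2/p}+xt$. The convergence is locally uniform, and the limit has the unique minimizer $x^{-q}$. Monotonicity of $W$ excludes small $t$, and the penalty excludes large $t$. ∎

**Proof of Theorem 5.** Lemmas A.1–A.3 do not use A2. We have $W(k)\ge\max_gW_g(k)$ and $W(G^0k)\le\sum_gW_g(k)$. Since $G^0$ is fixed, the arguments for (A.6) and (A.7) apply to $W$ and give
$$W(G-1)-W(G)\ge cNG^{-1/q}-CL\qquad(G\ge2),$$
$$W(G)-W(G+1)\le C(NG^{-1/q}+L/G)\qquad(G\ge2G^0).$$

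(i) The case $G=1$ is trivial. All $\xi_i$ are within $C\sqrt L$ of $\mu_1$. So are all centers in use, by the argument of Lemma A.4(a). Deleting a fitted group therefore costs at most $CL$ per member. When $s>0$, the first bound above shows that every fitted group has at least $N^{s-o(1)}$ members. If $s>\nu_{\min}$, the smallest true group is too small to fill one.

(ii) Rescale the points $\xi_i$ and the centers by $b\mapsto(b-\mu_1)/\sqrt{2L}$. Define the *core* of group $g$ as $\mathcal S_g=\mathbb B(u_g,\sqrt{\nu_g-s})$.

A unit of group $g$ falls in a fixed ball $\mathcal O$ with probability $N^{-d(u_g,\mathcal O)^2+o(1)}$. It falls outside $\mathbb B(u_g,t)$ with probability $N^{-t^2+o(1)}$. Fix $\delta>0$. Finite coverings and the Markov and Chebyshev inequalities give $c>0$ such that, w.p.a.1:

1. The points of group $g$ are within Hausdorff distance $\delta$ of $\mathbb B(u_g,\sqrt{\nu_g})$.
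2. Every ball of radius $\delta$ centered in a core contains at least $N^{s+c}$ points.
3. At most $N^{s-c}$ units are farther than $\delta$ from their own core.

Every point of a core has a center within $3\delta$. Otherwise, by fact 2, a new center there would gain more than the upper bound $N^{s+o(1)}$ allows.

By fact 3 and the size bound in (i), every fitted group contains a unit within $\delta$ of its own core. Choose one such unit, and call its true group the *owner*. Since $\kappa\to1$, the center of the fitted group is within $6\delta$ of its owner's core. The fit is pure exactly when every unit is in a fitted group owned by its own true group.

A unit of group $g$ has some center within distance $\sqrt{\nu_g}-\sqrt{\nu_g-s}+4\delta$. Any center owned by $h\ne g$ is at distance at least $D_{gh}-\sqrt{\nu_g}-\sqrt{\nu_h-s}-7\delta$ from it. For small $\delta$, the fit is therefore pure if
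$$D_{gh}>2\sqrt{\nu_g}-\sqrt{\nu_g-s}+\sqrt{\nu_h-s}$$
for all ordered pairs. Since $\sqrt\nu-\sqrt{\nu-s}$ decreases in $\nu$, the binding order is $\nu_g\le\nu_h$.

Conversely, let $\nu_g\le\nu_h$ and $D_{gh}<D^*_{gh}(s)$. Put $x=u_g+\sqrt{\nu_g}\,(u_h-u_g)/D_{gh}$. Then
$$d(x,\mathcal S_h)=\big(|D_{gh}-\sqrt{\nu_g}|-\sqrt{\nu_h-s}\big)_+<\sqrt{\nu_g}-\sqrt{\nu_g-s}=d(x,\mathcal S_g).$$
By fact 1, some unit of $g$ is within $\delta$ of $x$. For small $\delta$, it prefers a center near $\mathcal S_h$ to every center owned by $g$. The fit is impure.

(iii) Now $W(G)-W(G+1)\le C$. Adding a center at $\xi_i$ removes the whole loss of unit $i$, so each $\xi_i$ is within $C=o(\sqrt L)$ of its assigned center. Fact 1 still holds, and the balls in it are disjoint. After rescaling, the centers used by each true group converge in Hausdorff distance to that group's ball. Both assertions follow. ∎

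## A.2. Proofs of relevant lemmas

Lemmas A.1–A.4 assume A1 or A1′.

**Lemma A.1.** *There are $\kappa\ge1$, $\rho=C\sqrt L$, and events $\mathcal E_i$ determined by the data of unit $i$, such that for large $(N,T)$*
$$P(\mathcal E_i^c)\le N^{-2},\qquad E\big[e^{c\|z_i\|^2}1_{\mathcal E_i}\big]\le C.$$
*On $\mathcal E_i$, we have $\|z_i\|\le\rho$ and*
$$\kappa^{-1}\|b-\xi_i\|^2\le\ell_i(b)\le\kappa\|b-\xi_i\|^2\quad\text{for all }b\in\sqrt T\,\mathbb K.\tag{A.5}$$
*Under A1, $\kappa$ is a constant. Under A1′, one can take $\kappa\to1$.*

**Proof.** Under A1′, $\ell_i(b)=(b-\xi_i)'M_i(b-\xi_i)$ and $z_i\sim N(0,M_i^{-1})$, so the claims are immediate.

Under A1, we use Theorem 1 and Remarks 1 and 3 of Merlevède et al. (2011). For centered variables $Z_t$ with the mixing and tail bounds in A1, they give
$$P\Big(\Big|\sum_{t\le T}Z_t\Big|\ge x\Big)\le Te^{-cx^\gamma}+2e^{-cx^2/T}\qquad(T\ge4,\ x\ge C).$$
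The normalized score $s_i=\sqrt T\,\nabla\widehat H_i(\vartheta_i^0)$ has mean zero. When $u^2\le T^{\gamma/(2-\gamma)}$, we have $(u\sqrt T)^\gamma\ge u^2$. In that range, therefore, $P(\|s_i\|\ge u)\le Ce^{-cu^2}$.

Fix a small $\epsilon>0$. Let $\mathcal E_i$ be the event that $\|s_i\|\le C\sqrt L$ and that $\widehat H_i$ and its Hessian are uniformly within $\epsilon$ of their expectations. Apply the inequality with $x$ proportional to $T$, on a fixed finite net and to the envelope $Q$, which controls the Lipschitz constants. With A1(d), this gives $P(\mathcal E_i^c)\le N^{-2}$.

The Hessians of the $H_i$ are uniformly bounded and Lipschitz. We can thus choose $a<a_0$ and $\epsilon\le\chi(a)/4$ so that, on $\mathcal E_i$, $\nabla^2\widehat H_i\preceq-cI$ throughout $\mathbb B(\vartheta_i^0,a)$. Outside this ball, $\widehat H_i\le\widehat H_i(\vartheta_i^0)-\chi(a)/2$.

Hence $\check\vartheta_i$ is a stationary point in the ball, and strong concavity gives $\|z_i\|\le C\|s_i\|$. Taylor's theorem and compactness give
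$$c\|\vartheta-\check\vartheta_i\|^2\le\widehat H_i(\check\vartheta_i)-\widehat H_i(\vartheta)\le C\|\vartheta-\check\vartheta_i\|^2$$
on the whole parameter space. Minimizing over $\alpha$ proves (A.5). Integrating the tail bound for $s_i$ proves the moment bound. ∎

**Lemma A.2.** *Let $v(k)=\min_i\inf_{|A|\le k}E\min\{d(z_i,A)^2,1\}$, and fix $\epsilon\in(0,1)$. W.p.a.1, for all $g$ and $k$,*
$$\kappa^{-1}\big[(1-\epsilon)N_gv(k)-C_\epsilon kL\big]\le W_g(k)\le C(N_gk^{-2/p}+L).$$

**Proof.** It suffices to consider $k\le N$.

*Upper bound.* Let $n$ be the largest integer with $(2n-1)^p\le k$, and let
$$A_k=\{\pm j/(n-j):0\le j<n\}^p .$$
For $t\ge0$, rounding $t/(1+t)$ down to a multiple of $1/n$ changes $t$ by at most $(1+t)^2/n$. Hence
$$d(z,A_k)\le\min\{\|z\|,\ Ck^{-1/p}(1+\|z\|)^2\}.$$
Put $e_i=d(z_i,A_k)^21_{\mathcal E_i}$. By Lemma A.1 and $e^x\le1+xe^x$, we have $Ee^{c'e_i}\le1+Ck^{-2/p}$ for a small $c'>0$. By independence and Markov's inequality, the sum of the $e_i$ over group $g$ exceeds $C(N_gk^{-2/p}+L)$ with probability at most $N^{-3}$.

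Take a union bound over $g$ and $k$. Use the centers $\mu_g+A_k$, projected onto the convex set $\sqrt T\,\mathbb K$. Projection does not increase their distances to the $\xi_i$.

*Lower bound.* Fix $A$ with $|A|\le k$, and put $e_i=\min\{d(z_i,A)^2,1\}$. Then $Ee^{-\epsilon e_i}\le\exp\{-\epsilon(1-\epsilon)v(k)\}$. The sum over group $g$ therefore falls below $(1-\epsilon)N_gv(k)-C_\epsilon kL$ with probability at most $e^{-\epsilon C_\epsilon kL}$.

On $\bigcap_i\mathcal E_i$, we may project $A$ onto $\mathbb B(0,\rho)$ and round it to a $1/N$-net. This increases the sum by at most 2. There are at most $e^{CkL}$ rounded sets, so a union bound completes the proof. ∎

**Lemma A.3.** *On $\bigcap_i\mathcal E_i$, let $F$ be $W$ or any $W_g$. Then*
$$F(k)-F(k+1)\ge\frac{F(k)-F(j)}{j}\quad(j\ge1),\qquad F(k)-F(k+1)\le\frac{10\kappa^2F(j)}{k+1-j}\quad(1\le j\le k).$$
*Consequently, w.p.a.1, for all $g$ and $k$,*
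$$W_g(k)-W_g(k+1)\le C(N_gk^{-1/q}+L/k).\tag{A.6}$$
*Under A3, also*
$$W_g(k)-W_g(k+1)\ge cN_gk^{-1/q}-CL\qquad(k\le\bar k).\tag{A.7}$$

**Proof.** The first two inequalities are the usual greedy and reverse greedy bounds; compare Chrobak et al. (2006). Let $O$ be optimal for $j$ centers. Add each point of $O$ separately to an optimal $k$-point set. The gains sum to at least $F(k)-F(j)$, which proves the first inequality.

For the second, let $A$ be an optimal set of $k+1$ points. Form $A'\subset A$ by choosing a nearest point to each member of $O$. If unit $i$ uses $a_i\in A$ and $o_i\in O$, then
$$d(\xi_i,A')\le2\|\xi_i-o_i\|+\|\xi_i-a_i\| .$$
By (A.5), $A'$ has loss at most $10\kappa^2F(j)$. There are at least $k+1-j$ centers in $A\setminus A'$, and they serve disjoint sets of units. For one of them, reassigning its units to $A'$ costs at most $10\kappa^2F(j)/(k+1-j)$.

Now use Lemma A.2. Take $j=\lceil k/2\rceil$ for (A.6), and take $j$ to be a large constant multiple of $k$ for (A.7). ∎

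**Lemma A.4.** *Suppose that A2 holds. On $\bigcap_i\mathcal E_i$, for large $(N,T)$, the following hold with uniform $o(1)$ terms.*

*(a) A center that minimizes the loss of a nonempty set of units from group $g$ is within $(1+\kappa)\rho$ of $\mu_g$.*

*(b) For $g\ne h$ with $N_g\le N_h$, the two groups can be fitted together by $k$ centers with loss at most $W_h(k)+3\kappa w_{gh}$. Under A1′, the bound improves to $W_h(k)+(1+o(1))w_{gh}$.*

*(c) Let an impure $G$-fit have center set $B$. Define*
$$R=(\rho\sqrt T\Delta)^{1/2},\qquad d_g=d(\mu_g,B),\qquad U=\{g:d_g>R\},\qquad\Gamma=\sum_{g\in U}N_gd_g^2 .$$
*There is an integer $m\in[1,G^0]$, with $G+m\ge G^0$, such that*
$$W(G)-\overline W(G+m)\ge(\kappa^{-1}-o(1))\Gamma,\qquad\Gamma\ge(1-o(1))mw .$$

**Proof.** (a) The center $\mu_g$ gives each unit a loss of at most $\kappa\rho^2$. A center farther than $(1+\kappa)\rho$ from $\mu_g$ gives each a larger loss.

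(b) Fit $h$ optimally, and assign all of $g$ to one center in use. By (a), this adds at most
$$\kappa N_g\big(\|\mu_g-\mu_h\|+(2+\kappa)\rho\big)^2\le3\kappa w_{gh}.$$
Under A1′, first translate all centers of $h$ by $y=N_g(\mu_g-\mu_h)/(N_g+N_h)$. The first-order conditions eliminate the cross terms, so the loss of $h$ rises by at most $\kappa N_h\|y\|^2$. The loss of $g$ is at most $(1+o(1))N_g\|\mu_g-\mu_h-y\|^2$. These two amounts sum to $(1+o(1))w_{gh}$.

(c) We have $\rho\ll R\ll\sqrt T\Delta$. By (A.5), any center $b$ used by a unit of group $g$ satisfies
$$\|b-\mu_g\|\le\kappa(d_g+\rho)+\rho.\tag{A.8}$$
Groups outside $U$ therefore use disjoint sets of centers. Since the fit is impure, $U$ is nonempty. Call a center *free* if no group outside $U$ uses it. Let $f$ be the number of free centers, and put $m=|U|-f$.

Delete the free centers, and give each $g\in U$ its own center $\mu_g$. The new assignment is pure and uses at most $G+m$ labels. For a unit of $g\in U$, the loss falls from at least $\kappa^{-1}(d_g-\rho)^2$ to at most $\kappa\rho^2$. The total gain is at least $(\kappa^{-1}-o(1))\Gamma>0$. Optimality of the original fit forces $m\ge1$, and the first inequality follows.

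For the second, attach each $g\in U$ to a center nearest to $\mu_g$. If that center is used by some $h\notin U$, then (A.8) gives
$$N_gd_g^2\ge(1-o(1))N_g\|\mu_g-\mu_h\|^2\ge(1-o(1))w.$$
If $t$ groups are attached to one free center, they contribute at least $(t-1)w$ to $\Gamma$, by (A.1). Summing gives $\Gamma\ge(1-o(1))(|U|-f)w$. ∎

**Lemma A.5.** *For $\delta,\eta\in(0,1)$ there is $r=r(p,\delta,\eta)$ with the following property. Every finite $P\subset\mathbb R^p$ has a subset $E$ with $|E|\le\eta|P|$ and a partition into blocks of at most $r$ points, such that*
$$\min\{d(x,E),d(x',E)\}\le\delta\|x-x'\|$$
*whenever $x$ and $x'$ lie in different blocks.*

**Proof.** Choose an integer $l$, and then $n\ge2$, so that $9^pn/l+(1+4l/\delta)^p\le\eta n$. Repeat the following step while at least $n$ points remain.

Take a ball $\mathbb B(o,s)$ of least radius containing $n$ remaining points. The ball $\mathbb B(o,2s)$ is covered by $9^p$ balls of radius $s/2$, so it contains at most $9^pn$ remaining points. Hence, for some $t\in\{s+s/l,\,s+2s/l,\dots,2s\}$, the shell $\{t-s/l<\|x-o\|\le t\}$ contains at most $9^pn/l$ of them.

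Remove the remaining points in $\mathbb B(o,t)$ as a new block. Add to $E$ the points of this block that lie in the shell, together with a maximal $(\delta s/l)$-separated subset of the block. The block has between $n$ and $9^pn$ points, and at most $\eta n$ of them enter $E$.

The points left at the end form the last block. Suppose that $x$ was removed before $x'$. If $x$ was in its shell, then $x\in E$. Otherwise $\|x-x'\|>s/l$ and $d(x,E)\le\delta s/l$. ∎

**Lemma A.6.** *Let $F=F_N$ be functions as in Theorem 4, with a common $\kappa$. Let $K\to\infty$ and $w>0$ be sequences such that, for each $t>0$,*
$$\frac{F(\lfloor tK\rfloor)}{Kw}\to\phi(t):=\frac p2\,t^{-2/p}$$
*in probability. For each $\epsilon>0$ and compact $I\subset(0,\infty)$ there is $r=r(p,\kappa,\epsilon,I)$ such that, w.p.a.1,*
$$\Big|\frac{F(G)-F(G+m)}{mw}-\Big(\frac KG\Big)^{1/q}\Big|\le\epsilon$$
*for all $G/K\in I$ and $r\le m\le K/r$. If $p=1$, the same holds for $1\le m\le K/r$.*

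**Proof.** By monotonicity, the convergence is uniform on compact sets. Fix a small $\delta>0$, and let $r_0=r(p,\kappa,\delta^2)$ be given by Theorem 4(i). Let $r_0\le m\le\delta K/4$.

We apply that theorem twice, each time choosing $\theta$ so that its constraint is an equality. Both values of $\theta$ lie in $[0,1]$ when $\delta$ is small. With $k=G$, $k'=k+\lceil\delta K\rceil$ and $n=G+m$,
$$F(G)-F(G+m)\ge(m-r_0)\,\frac{F(k)-F(k')-\delta^2(F(k)+F(k'))}{k'-k+\delta^2(k+k')}.$$
With $k=G+m$, $k'=k-\lceil\delta K\rceil$ and $n=G$,
$$F(G)-F(G+m)\le(m+r_0)\,\frac{F(k')-F(k)+\delta^2(F(k)+F(k'))}{k-k'-\delta^2(k+k')}.$$
Both fractions equal $w\{|\phi'(G/K)|+O(\delta)+o_P(1)\}$ uniformly, and $|\phi'(t)|=t^{-1/q}$. Choose $\delta$ small, and then choose $r$ large relative to $r_0$ and $1/\delta$.

For $p=1$, convexity places each single increment between the averages of the $r$ preceding and the $r$ following increments. The last claim follows by slightly enlarging $I$. ∎

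**Lemma A.7.** *Under the assumptions of Theorem 3, $W(\lfloor tK\rfloor)/(Kw)\to\phi(t)$ in probability for each $t>0$.*

**Proof.** Let $\varphi_a$ be the $N(0,aI)$ density. The density of $z_i$ lies between $\kappa^{-p}\varphi_{1/\kappa}$ and $\kappa^p\varphi_\kappa$, where $\kappa\to1$. Fix $\epsilon\in(0,1)$ and a large integer $k_0$, and write $G=\lfloor tK\rfloor$.

*Upper bound.* Fix $t'\in(0,t)$, and set $k_g=\lceil t'(\zeta_pN_g/w)^q\rceil+k_0$. Let $A_g$ consist of the origin and an optimal $k_g$-point quantizer of $\varphi_\kappa$. Since $G^0=o(K)$, the sets $\mu_g+A_g$ have at most $G$ points in total.

The independent variables $d(z_i,A_{g_i^0})^21_{\mathcal E_i}$ lie in $[0,\rho^2]$. By Zador's theorem, their sum has mean at most
$$\kappa^{p+1}(1+\epsilon)J_p\sum_gN_gk_g^{-2/p}\le(1+\epsilon+o(1))\,Kw\,\phi(t').$$
Its variance is $O(\rho^2Kw)=o(K^2w^2)$. Chebyshev's inequality gives the upper bound as $\epsilon\downarrow0$ and $t'\uparrow t$.

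*Lower bound.* Given a $k$-point set $A$, add to it a 1-net of $\mathbb B(0,\log k)$ that contains the origin. The net has $o(k)$ points, so as $k\to\infty$,
$$E\min\{d(Z,A)^2,1\}\ge V(k+o(k))-E\big[\|Z\|^21_{\|Z\|>\log k}\big]=(1-o(1))J_pk^{-2/p}.$$
The density bound and monotonicity now give $v(k)\ge(1-\epsilon)J_p(k+k_0)^{-2/p}$ for all $k$, once $N$ is large.

Adding all the $\mu_g$ to any center set makes the best assignment pure, as in Lemma A.4(a). Hence $W(G)\ge\overline W(G+G^0)$. Let $(k_g)$ attain the latter. By Lemma A.2 and Hölder's inequality, w.p.a.1,
$$\begin{aligned}
\kappa W(G)&\ge(1-\epsilon)^2J_p\sum_gN_g(k_g+k_0)^{-2/p}-O(KL)\\
&\ge(1-\epsilon)^2J_p\Big(\sum_gN_g^q\Big)^{1/q}\big(G+(k_0+1)G^0\big)^{-2/p}-O(KL).
\end{aligned}$$
Here $J_p(\sum_gN_g^q)^{1/q}=(p/2)K^{1/q}w$ and $KL=o(Kw)$. The right side is therefore $\{(1-\epsilon)^2\phi(t)-o(1)\}Kw$. Letting $\epsilon\downarrow0$ completes the proof. ∎
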